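# A Sharp Size Bound for Forward Backward Greedy Sparse Multiscale Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy multiscale models are used for data reduction, so the number of basis functions they keep is a basic measure of their performance. We study the worst case of this number for the forward-backward Gaussian algorithm of Shekhar and Patra. Let $\tau$ be the relative starting tolerance, assumed smaller than an absolute constant, and let $L=\log(1/\tau)$. The known bound has leading term $\tau^{-2}$ and grows with the number of scales. We show that on $n$ points the algorithm keeps
$$O\Big(\tau^{-1}\sqrt{L\,\min\{\log\log(n/\tau),\,L\}}\Big)$$
functions, whatever the observations, the dimension and the number of scales. We then construct high dimensional datasets that attain this order for every $n\ge e^{L^2}$. In particular, the best bound depending on $\tau$ alone is $\Theta(\tau^{-1}\log(1/\tau))$. In these datasets, ill-conditioned local fits repeatedly disturb distant points that were already fitted, which forces the algorithm to select them at many scales.

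## 1 Introduction

Many methods for scattered data build an approximation one resolution at a time. Wide kernels are fitted first, their coefficients are frozen, and the residual is passed on to narrower kernels [2, 3, 15]. When the centers are chosen adaptively, the selected points can be stored in place of the dataset. The value of such a method then depends on how many points it selects over all scales.

We consider this question for the algorithm of Shekhar and Patra [11]. Its input consists of observations $y\in\mathbb R^n$ at locations $X\subset\mathbb R^d$, a starting tolerance $\epsilon_0$ and a last scale $\omega$. At scale $s$ it fits the current target $t_s$ by greedily chosen columns of a Gaussian kernel matrix, using a tolerance $\epsilon_s$, and then deletes the columns that contribute little. The remaining centers, labelled by their scales, form the sparse representation $C^\omega$. With $\vartheta_s$ the smallest column norm at scale $s$, Theorem 7 of [11] gives
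$$|C^\omega|\le\frac{\|y\|_2^2-\|t_{\omega+1}\|_2^2+\sum_{s\le\omega}\vartheta_s^2\epsilon_s^2}{\min_{s\le\omega}\vartheta_s^2\epsilon_s^2}.\tag{1}$$
The selection is unchanged when $y$ and $\epsilon_0$ are scaled together, so the natural parameters are
$$\tau=\epsilon_0\vartheta_0/\|y\|_2,\qquad L=\log(1/\tau).$$
The denominator in (1) equals $\tau^2\|y\|_2^2$. Once half of the squared error has been removed, the right side therefore exceeds $\tau^{-2}/2+\omega$. We ask how far this can be lowered. To our knowledge, no better bound for general data has appeared.

One line of related work assumes structure in the target. Zhang [16] analyzed forward-backward selection for sparse targets under sparse eigenvalue conditions. Residual correction over levels goes back to Floater and Iske [3], and Wendland [15] proved its convergence for Sobolev targets on bounded domains. Recently, Avesani, Iske, Multerer and Wenzel [1] obtained rates for a greedy version with prescribed level sizes. Kempf [8] proved convergence when the sites are selected from quasi-uniform sets by thresholding the residual. These results do not count the output of a thresholded method on arbitrary data. The rank estimate of Bermanis, Averbuch and Coifman [2] needs no assumption on the target, but it grows like $2^{sd/2}$.

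A second line controls a greedy sequence through its Gram determinant. This idea has been used for online kernel dictionaries [13], for greedy kernel interpolation [14], and for the orthogonal greedy algorithm [9, 12]. Our Lemma 2 adapts it. It covers only one scale, because columns from different scales are never orthogonalized against each other. To sum over scales we count packings along a cluster hierarchy, a standard device in metric geometry (see, for example, [4]). Our examples use the mechanism behind Kahan's matrix [7], in which every pivot is large while the inverse is exponentially large.

Let $N(n,\tau)$ be the largest possible value of $|C^\omega|$ over all datasets of $n$ distinct points, all dimensions, all $\omega$ and all ways of breaking ties, in exact arithmetic. For $\tau$ below an absolute constant, our contributions are the following.

1. We prove $N(n,\tau)=O\big(\tau^{-1}\sqrt{L\min\{\log\log(n/\tau),L\}}\big)$ for every $n$ (Theorem 1).
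2. We construct datasets showing that this order is exact for $n\ge e^{L^2}$, including its dependence on $n$ (Theorem 2 and Corollary 1). For $\tau^{-80}\le n<e^{L^2}$, our bounds differ by a factor $O(\sqrt{\log L})$.
3. We locate the source of the improvement. The tolerance in [11] is the maximum of two terms, one of which was introduced for numerical conditioning. Without that term, the worst case has order $\tau^{-2}$ (Proposition 1).

## 2 Multiscale Algorithm

Throughout, $\tau$ is smaller than a suitable absolute constant. We write $A\lesssim B$ when $A$ is at most an absolute constant times $B$, and $A\asymp B$ when also $B\lesssim A$.

Let $\nu$ be the uniform probability measure on $X$, with $n\ge2$. We call $\nu(Q)$ the mass of $Q$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $|\cdot|$ is Euclidean length in $\mathbb R^d$. We normalize $\|y\|=1$. The column at scale $s$ with center $x\in X$ is
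$$b_s^x(z)=K_s(x,z)=\exp(-|x-z|^2/\kappa_s),\qquad \kappa_s=2^{-s-1}\operatorname{diam}(X)^2 .$$
Put
$$v_s=\min_x\|b_s^x\|^2=\vartheta_s^2/n,\qquad \gamma=\tau\sqrt{v_0},\qquad \rho_s=\|t_s\|.$$
The sequence $v_s$ is nonincreasing, and $e^{-4}\le v_0\le1$. Hence $\gamma\asymp\tau$. In this normalization the tolerance of [11] is
$$\epsilon_s=\max\{\gamma\rho_s/v_s,\ \tau/\sqrt{v_s}\}.\tag{2}$$

**Algorithm 1** (Shekhar and Patra [11]). Set $t_0=y$. For $s=0,\dots,\omega$:

1. *Forward selection.* Start with $r=t_s$. Choose a column $b$ of scale $s$ that maximizes $|\langle r,b\rangle|/\|b\|$. Stop if $|\langle r,b\rangle|<\epsilon_s\|b\|^2$. Otherwise *accept* $b$, replace $r$ by the least squares residual of $t_s$ on the columns accepted at this scale, and repeat.
2. *Backward deletion.* Remove the column whose term in the fit has the smallest norm, and refit, provided the total increase of $\|r\|^2$ since step 1 stays at most $v_s\epsilon_s^2$. Repeat until this fails or no column is left.
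3. *Update.* The remaining columns are *retained* and form $C_s$. Let $f_s$ be the projection of $t_s$ onto their span, and set $t_{s+1}=t_s-f_s$.

Thus $|C^\omega|=\sum_{s\le\omega}|C_s|$. We call a scale *productive* if $C_s\neq\emptyset$.

**Definition 1.** Let $b$ be accepted at scale $s$. As in [11], its independence quotient $\mu(b)$ is its distance from the span of the columns accepted earlier at that scale. We write $\Delta(b)$ for the decrease of $\|r\|^2$ when $b$ is accepted, and set $\operatorname{cost}(b)=\Delta(b)/\rho_s^2$.

**Lemma 1.**

1. *If $b$ is accepted at scale $s$, then $\rho_s\ge\tau$, $\mu(b)\ge\gamma$, and*
$$1\ge\operatorname{cost}(b)\ge\frac{\gamma^2\|b\|^2}{v_s\,\mu(b)^2}\ge\max\Big\{\frac{\gamma^2}{\mu(b)^2},\frac{\gamma^2}{v_s}\Big\}.\tag{3}$$
2. *At most $\tau^{-2}$ columns are accepted at any scale, and $|C^\omega|\le2\tau^{-2}$.*
3. *The total cost of all retained columns is at most $4L+2$.*

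*Proof.* Let $r$ be the residual just before $b$ is accepted. Then
$$\sqrt{\Delta(b)}\,\mu(b)=|\langle r,b\rangle|\ge\epsilon_s\|b\|^2 .$$
We also have $\mu(b)\le\|b\|$, $\|b\|^2\ge v_s$ and $\Delta(b)\le\rho_s^2$. The first term of (2) now gives (3), and hence $\mu(b)\ge\gamma$. The second gives $\Delta(b)\ge v_s\epsilon_s^2\ge\tau^2$. This proves part 1 and the first claim of part 2.

Consider a productive scale. If one column is accepted, nothing is deleted. If more are accepted, deletion gives back at most $v_s\epsilon_s^2$, which is at most half of the forward decrease. In both cases
$$\sum_{b\text{ accepted}}\Delta(b)\le2(\rho_s^2-\rho_{s+1}^2).$$
Summing over $s$ completes part 2. The cost at this scale is at most $2(1-\rho_{s+1}^2/\rho_s^2)\le4\log(\rho_s/\rho_{s+1})$. Over the scales before the last productive one, these logarithms add up to at most $L$. The last productive scale costs at most 2. ∎

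The bound $2\tau^{-2}$ uses only the second term of (2), and that term alone allows nothing better.

**Proposition 1.** *If (2) is replaced by $\epsilon_s=\tau/\sqrt{v_s}$, the largest possible value of $|C^\omega|$ has order $\tau^{-2}$.*

*Proof.* Take $n=2\lfloor1/(8\tau^2)\rfloor$ orthonormal points, with $y=1$ on half of them and $y=-1$ on the rest. Let the algorithm run through all scales. By Lemma 1(2), $t_s$ is eventually a fixed vector $t$.

Every column is constant away from its center. If fewer than $n/2$ columns are retained, the total fit takes the same value at two points with opposite observations, so $\|t\|_\infty\ge1$. As $s\to\infty$, the columns tend to coordinate vectors and $\epsilon_s\to\tau\sqrt n\le1/2$. Every large scale therefore accepts a column with $\Delta(b)>1/(2n)>v_s\epsilon_s^2$. Such a scale is productive, which is a contradiction. ∎

## 3 Size Analysis

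We first bound the number of columns and the size of their coefficients at one scale. We then use the geometry of $X$ to sum over scales.

### 3.1 Single scale analysis

**Lemma 2.** *Let $S$ be the set of centers of $k$ columns accepted at scale $s$, and let $c_S$ be their total cost. Then $\det K_s[S]\ge\gamma^{2k}$, where $K_s[S]$ is the principal submatrix. For $0<\lambda\le1$,*
$$k\le\frac1\lambda+\frac{\lambda c_S}{\gamma^2}.\tag{4}$$
*If $X$ is covered by $m$ balls of radius $a$ centered in $X$, then also*
$$k\le m\log\frac1\lambda+\frac{2a^2}{\kappa_s\lambda}+\frac{\lambda c_S}{\gamma^2}.\tag{5}$$

*Proof.* Write $K_s(x,z)=\phi_x^T\phi_z$ with unit vectors $\phi_x$. The matrix $\Sigma=\int\phi_z\phi_z^T\,d\nu(z)$ has trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. With $\Phi=[\phi_x]_{x\in S}$, the Gram matrix of the $k$ columns is $\Phi^T\Sigma\Phi$. Gram–Schmidt and eigenvalue interlacing give
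$$\prod_b\mu(b)^2\le\det(\Phi^T\Sigma\Phi)\le\lambda_1\cdots\lambda_k\det K_s[S].\tag{6}$$
This proves the first claim.

By (3) and the inequality $\log(1/t)\ge1-t$,
$$\log\frac{\mu(b)^2}{\lambda}\ge1-\frac{\lambda\operatorname{cost}(b)}{\gamma^2}.$$
Sum over $b$, and use (6) together with $\det K_s[S]\le1$. This yields
$$k\le\sum_i\log_+(\lambda_i/\lambda)+\lambda c_S/\gamma^2 .$$
Now (4) follows from $\log_+t\le t$. For (5), bound each of the first $m$ terms by $\log(1/\lambda)$. Every $\phi_z$ is within squared distance $2a^2/\kappa_s$ of $\phi_x$ for one of the $m$ ball centers $x$. Hence $\sum_{i>m}\lambda_i\le2a^2/\kappa_s$. ∎

**Remark 1.** Taking $\lambda=\gamma$ in (4) gives $|C_s|\le2/\gamma$ at every scale. It remains to limit how often a count of this size can recur.

For that purpose we need to know how far a fit can reach beyond its centers, which depends on its coefficients.

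**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Put*
$$U=c_0\min\{L^2+\log n,\ \tau^{-3}\}.$$
*If $f=\sum_{x\in S}\theta_xb_s^x$ is a combination of columns accepted at scale $s$ and $\|f\|\le1$, then $\sum_x|\theta_x|\le e^U$.*

*Proof.* Let $k=|S|\le\tau^{-2}$. The Gram matrix of the columns has trace at most $k$ and determinant at least $\gamma^{2k}$. Its least eigenvalue is therefore at least $(\gamma^2/k)^k$, which gives $\log\sum_x|\theta_x|\lesssim\tau^{-3}$.

For the other bound it suffices to prove
$$\theta^TK_s[S]\,\theta\ge e^{-O(L^2)}\|\theta\|_\infty^2,\tag{7}$$
because the left side equals $\sum_x\theta_xf(x)\le k\sqrt n\,\|\theta\|_\infty$.

We first pass to the entrywise square root $A$ of $K_s$. For $S'\subset S$ of size $m$, let
$$D(z)=\det\big(e^{-z|x-x'|^2/\kappa_s}\big)_{x,x'\in S'}.$$
Hadamard's inequality gives $|D(z)|\le m^{m/2}$ for $\operatorname{Re}z\ge0$. Oppenheim's inequality [5] states that $\det(B\circ B')\ge\det B\prod_iB'_{ii}$ for positive semidefinite matrices, where $\circ$ is the entrywise product. It shows that $0\le D\le D(1/2)$ on $[0,1/2]$.

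In the right half-plane slit along $[0,1/2]$, the slit has harmonic measure $1/3$ at the point 1, as the map $z\mapsto\sqrt{z^2-1/4}$ shows. Since $\log|D|$ is subharmonic and bounded above there, the two-constants theorem [10] gives $D(1)\le D(1/2)^{1/3}m^{m/3}$. By Lemma 2,
$$\det A[S']=D(1/2)\ge\beta^{m},\qquad \beta=\gamma^6/k.\tag{8}$$

Now write $A(x,z)=\psi_x^T\psi_z$ with unit vectors $\psi_x$, and normalize $\|\theta\|_\infty=1$. The left side of (7) is the squared Frobenius norm of $W=\sum_x\theta_x\psi_x\psi_x^T$. Put
$$\xi=(\beta/e)^2/(2k),\qquad S_i=\{x\in S:|\theta_x|\ge\xi^i\}.$$
Since $S_0\ne\emptyset$, some $i\le\log_{3/2}k$ satisfies $|S_{i+1}|\le\frac32|S_i|$. Let $m=|S_i|$ and $j=\lceil m/2\rceil$. Split $W=W_1+W_2+W_3$ according to $S_i$, $S_{i+1}\setminus S_i$ and the rest of $S$.

The nonzero singular values of $W_1$ are those of $B=A[S_i]^{1/2}\operatorname{diag}(\theta_x)A[S_i]^{1/2}$. The matrix $A[S_i]$ has trace $m$, so the product of any subset of its eigenvalues is at most $e^m$. By (8), the product of the $j$ largest eigenvalues of its inverse is at most $(e/\beta)^m\le(e/\beta)^{2j}$. The product of the $j$ largest singular values is submultiplicative under matrix multiplication [6], so for $B^{-1}$ it is at most $\big(\xi^{-i}(e/\beta)^2\big)^j$.

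It follows that $W_1$ has at least $m-j+1=\lfloor m/2\rfloor+1$ singular values of size at least $2k\xi^{i+1}$. The matrix $W_2$ has rank at most $\lfloor m/2\rfloor$, and $W_3$ has operator norm at most $k\xi^{i+1}$. Hence $W$ has operator norm at least $k\xi^{i+1}\ge e^{-O(L^2)}$. This proves (7). ∎

Note that $U\ge L^2$.

### 3.2 Multiscale analysis

**Definition 2.** At scale $s$, link two points of $X$ when their squared distance is at most $2U\kappa_s$. The connected components are the *islands* of scale $s$.

Islands split as $s$ increases, so any two islands are nested or disjoint. A column is at most $e^{-2U}$ outside the island of its center. By Lemma 3, a final or intermediate fit at scale $s$ is at most $e^{-U}$ in absolute value on every island of that scale that contains none of its centers.

**Lemma 4.** *Suppose $v_\sigma\ge v\ge2\tau^2$.*

1. *A subset of $X$ with mutual distances greater than $2\sqrt{L\kappa_\sigma}$ has at most $2/v$ points. In particular, $X$ is covered by at most $2/v$ balls of that radius centered in $X$.*
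2. *A set $E\subset X$ contains at most $4\nu(E)/v$ distinct islands of scales $s\le\sigma$.*

*Proof.* Let $B$ be the ball of radius $\sqrt{L\kappa_\sigma}$ about $x\in X$. Then $v\le\|b_\sigma^x\|^2\le\nu(B)+\tau^2$, so $\nu(B)\ge v/2$. This gives part 1. It also shows that each island of scale $\sigma$ has mass at least $v/2$. Finally, a family of nested or disjoint unions of $q$ disjoint sets has at most $2q$ nonempty members. ∎

We now single out two ways in which the algorithm can revisit a location.

**Definition 3.** Fix an integer $h$ with $2^h\ge25U$. An island $Q$ of scale $s$ is *tight* if $\operatorname{diam}(Q)^2\le2^{-h}\kappa_s$. A retained column $b_s^x$ is

- a *twin* if a column accepted earlier at scale $s$ has a center $x'$ with $|x-x'|^2\le2^{-h}\kappa_s$;
- a *return* if it is not a twin, its island $Q$ is tight, and at some earlier scale the same set $Q$ was an island containing a retained center.

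The other retained columns can be counted geometrically.

**Lemma 5.** *If $v_\sigma\ge v\ge2\tau^2$, then $O(h/v)$ retained columns of scales $s\le\sigma-3h$ are neither twins nor returns.*

*Proof.* Over all scales, a given set $Q$ contains at most one such column while it is a tight island. By Lemma 4, tight islands account for at most $4/v$ columns.

For an integer $u$, let $P_Q(u)$ be the largest size of a subset of $Q$ with mutual distances greater than $\sqrt{\kappa_u}$. Let $Q$ be an island of scale $s$ that is not tight, and put $a=\sqrt{\kappa_{s+h+2}}$. The centers of the columns being counted are more than $2a$ apart, so $Q$ contains at most $P_Q(s+h+2)$ of them.

Since $\operatorname{diam}(Q)>2a$, we can follow links from any $z\in Q$ to a point $z'\in Q$ with
$$a<|z-z'|\le a+\sqrt{2U\kappa_s}\le2\sqrt{U\kappa_s}.$$
Do this for every point of a set whose mutual distances exceed $\sqrt{\kappa_{s-h}}\ge5\sqrt{U\kappa_s}$. The old and new points together have mutual distances greater than $a$. Hence $P_Q(s+h+2)\ge2P_Q(s-h)$, that is,
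$$P_Q(s+h+2)\le2\big(P_Q(s+h+2)-P_Q(s-h)\big).$$

The right side is nonnegative for tight islands too. Summing over all islands of scale $s$, we have $\sum_QP_Q(s+h+2)=P_X(s+h+2)$ and $\sum_QP_Q(s-h)\ge P_X(s-h)$. The count at scale $s$ is therefore at most $2\big(P_X(s+h+2)-P_X(s-h)\big)$. The sum over $s\le\sigma-3h$ telescopes to at most $2(2h+2)P_X(\sigma-2h+2)$. By Lemma 4, this is at most $8(h+1)/v$. ∎

A twin has a high cost, and a return requires the target to vary strongly on a small set. To state this, put
$$\operatorname{osc}_Q(t)=\min_{c\in\mathbb R}\frac1{\nu(Q)}\int_Q|t-c|\,d\nu .$$

**Lemma 6.**

1. *A twin $b$ at scale $s$ has $\operatorname{cost}(b)\gtrsim\gamma^22^h/(Lv_s)$.*
2. *For a return at scale $s$ in the island $Q$, put $\delta=\operatorname{diam}(Q)^2/\kappa_s$. Then*
$$\gamma/6\le\delta\le2^{-h},\qquad \operatorname{osc}_Q(t_s)\ge\frac{\gamma\rho_s}{12\,\delta\,v_s}.\tag{9}$$
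*In particular, a given set $Q$ is the island of $O(L)$ returns.*

*Proof.* (1) Take units in which $\kappa_s=1$. Let $b=b_s^x$, and let $x'$ be the earlier center. If $|z-x|\le2\sqrt L$, the exponents of the two columns at $z$ differ by at most $5\cdot2^{-h/2}\sqrt L\le1$. Hence
$$|b_s^{x'}(z)-b(z)|\le10\cdot2^{-h/2}\sqrt L\;b(z).$$
For the other $z$, the mean value theorem bounds the difference by $2^{-h/2}\tau$. Since $\|b\|\ge\gamma$, we obtain $\mu(b)^2\le\|b-b_s^{x'}\|^2\lesssim L2^{-h}\|b\|^2$. Now apply (3).

(2) Let $b$ be the return, and let $r$ be the residual just before it is accepted. Let $s_0<s$ be the last earlier scale with a retained column $b_0$ centered in $Q$. Then $\langle t_{s_0+1},b_0\rangle=0$, and $Q$ is an island at every scale from $s_0$ to $s$.

None of the fits $f_u$ with $s_0<u<s$ has a center in $Q$, and at most $2\tau^{-2}$ of them are nonzero. The intermediate fit $t_s-r$ has no center in $Q$ either, because $b$ is not a twin. Thus $r$, $t_s$ and $t_{s_0+1}$ differ on $Q$ by at most $3\tau^{-2}e^{-U}\le\tau^{10}$.

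On $Q$, both $b$ and $b_0$ lie in $[1-\delta,1]$. We can therefore write $b=\alpha b_0+w$ on $Q$, with $|\alpha-1|\le2\delta$, $|w|\le3\delta$ and $\int_Qw\,d\nu=0$. Both columns are at most $e^{-2U}$ outside $Q$, so
$$\langle r,b\rangle=\int_Qt_sw\,d\nu+O(\tau^{10}).$$
The left side has absolute value at least $\epsilon_s\|b\|^2\ge\gamma\rho_s\ge\gamma\tau$. Absorbing the error gives
$$\gamma\rho_s\|b\|^2/v_s\le6\delta\,\nu(Q)\operatorname{osc}_Q(t_s).$$
The lower bound on $\delta$ follows from $\|b\|^2\ge v_s$ and $\nu(Q)\operatorname{osc}_Q(t_s)\le\rho_s$. The bound on the oscillation follows from $\|b\|^2\ge\nu(Q)/2$. Finally, $Q$ has at most one return per scale, and $\delta$ doubles with each scale. ∎

We can now give the first main result.

**Theorem 1.** *For all sufficiently small $\tau$ and all $n\ge2$,*
$$N(n,\tau)\lesssim\frac1\tau\sqrt{L\,\min\{\log\log(n/\tau),\,L\}} .$$

*Proof.* Put
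$$\ell=\log U,\qquad \lambda=\tau\sqrt{\ell/L},\qquad N_0=\frac{\sqrt{L\ell}}{\tau}=\frac\ell\lambda=\frac{L\lambda}{\tau^2}.$$
We have $\log L\le\ell\le4L$ and $\ell\lesssim\log\log(n/\tau)$. It therefore suffices to show $|C^\omega|\lesssim N_0$.

By Lemma 1(3), the cost terms in (4) and (5) sum to $O(N_0)$ over all scales. For the same reason, there are $O(N_0)$ retained columns of cost $\gtrsim\gamma^2/\lambda$.

Let $\sigma'\le\sigma\le\omega$ be the last scales with $v_{\sigma'}\ge\lambda L^2$ and $v_\sigma\ge\lambda$. They exist because $\lambda\le2\tau$ and $v_0\ge e^{-4}$. Set $h'=\lceil20L\rceil$ and $h=\lceil4\log_2U\rceil$. Both values are allowed in Definition 3. The following five ranges cover all scales.

*(a) $s\le\sigma'-3h'$.* Use Definition 3 with $h'$. By Lemma 6, a twin would cost more than 1, and a return would need $\gamma/6\le2^{-h'}$. Neither is possible. Lemma 5 then gives $O(h'/(\lambda L^2))=O(N_0)$ columns.

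*(b) $\sigma'-3h'<s\le\sigma'$.* Apply the better of (4) and (5), with the cover from Lemma 4 at scale $\sigma'$. Apart from the cost term, $|C_s|$ is at most
$$\frac{2}{\lambda L^2}\log\frac1\lambda+\frac1\lambda\min\{1,\ 8L\,2^{s-\sigma'}\}.$$
The sum over this range is $O(\lambda^{-1}\log L)=O(N_0)$.

*(c) $\sigma'<s\le\sigma-3h$.* Use Definition 3 with $h$. By Lemma 5, all but $O(h/\lambda)=O(N_0)$ of the columns are twins or returns. Here $v_s<\lambda L^2$ and $2^h\ge L^3$. By Lemma 6 each twin costs $\gtrsim\gamma^2/\lambda$, so there are $O(N_0)$ twins.

To count the returns, let $s_j$ be the first scale with $\rho_{s_j}\le2^{-j}$, and define
$$F=\sum_{0\le j\le\log_2(1/\tau)}4^j\Big(t_{s_j}^2+\sum_{u\ge s_j}f_u^2\Big),$$
omitting any $j$ for which $s_j$ does not exist. Since $\|f_u\|^2=\rho_u^2-\rho_{u+1}^2$, we have $\int F\,d\nu\lesssim L$.

Consider a return at scale $s$ in $Q$, and choose $j$ with $2^{-j-1}<\rho_s\le2^{-j}$. Then $t_s=t_{s_j}-\sum_{s_j\le u<s}f_u$. By Lemma 3, $f_u$ has Lipschitz constant at most $e^U\kappa_u^{-1/2}$, so it varies on $Q$ by at most $e^U2^{-(s-u)/2}$. The terms with $u\le s-6U$ together vary by at most $4e^{-U}\le\rho_s$. Cauchy–Schwarz on the remaining terms, of which there are at most $6U+1$, gives
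$$\operatorname{osc}_Q(t_s)\lesssim\rho_s\big(1+\sqrt{UF_Q}\big),$$
where $F_Q$ is the mean of $F$ on $Q$. On the other hand, (9) gives $\operatorname{osc}_Q(t_s)\gtrsim2^h\rho_s/L^2\ge U^3\rho_s$. Hence $F_Q\ge L^2$.

The maximal islands with this property are disjoint, so their union has mass $O(1/L)$. By Lemma 4, it contains $O(1/(\lambda L))$ distinct islands of scales at most $\sigma$. Each has $O(L)$ returns, which makes $O(1/\lambda)$ returns in total.

*(d) $\sigma-3h<s\le\sigma$.* Summing (4) gives $3h/\lambda+O(N_0)=O(N_0)$ columns.

*(e) $s>\sigma$.* By (3), each column costs at least $\gamma^2/\lambda$, so there are $O(N_0)$ of them. ∎

**Remark 2.** The proof uses the acceptance test, the least squares refitting and the limit on deletion. It does not use the order in which columns are proposed or deleted. Theorem 1 therefore also covers weak and randomized selection rules.

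## 4 Worst Case Datasets

We now show that Theorem 1 is sharp. The datasets contain many *receivers*, at which $y=0$, and a few small clusters called *sources*, which carry the data. Each source becomes visible at its own scale. Its fit has such large coefficients that the Gaussian tails create a substantial residual at a whole group of distant receivers. The algorithm must select all of them to remove this residual. At the next scale, another source disturbs the same receivers.

### 4.1 Construction

Fix an integer $R$ with $1\le R\le L/100$, and let $n\ge\exp(40\cdot2^RL)$. All $o(1)$ terms refer to $\tau\to0$ and are uniform in the other parameters. Set
$$G=\Big\lfloor\frac{L}{100R}\Big\rfloor,\qquad J=GR,\qquad M=\Big\lceil\frac1{\tau\sqrt G}\Big\rceil,$$
$$p=\lceil\tau^{-0.03}\rceil,\qquad \Gamma=\tau^{-0.1},\qquad \zeta=\tau^{0.3},\qquad q=3/2 .$$
Note that $2^R\le2^J\le\tau^{-0.01}$. We first let data points coincide, and separate them at the end.

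**Masses.** There are $G$ groups, numbered $g=0,\dots,G-1$. Group $g$ has $M$ receivers and the $R$ sources $i$ with $gR<i\le(g+1)R$. One further location is called the *anchor*.

Let $n_0$ be the largest multiple of $p$ with $(GM+J+1)n_0\le n-Jp$, and put $m=n_0/n$. Each receiver has mass $m$. Each source has $p$ *heavy* locations of mass $m/p$, and at most $p$ *light* points of mass $1/n$. The anchor takes the remaining mass, which lies in $[m,2m]$. We have $m=(1+o(1))\tau/\sqrt G$. Define
$$\beta=2e^{-2}\tau\Gamma/\sqrt m=\tau^{0.4+o(1)}.$$

**Positions.** Each use of $\mathbf e$ below denotes a new unit vector, orthogonal to all the others. Group $g$ has center $o_g=\sqrt{20L}\,\mathbf e$ and radius $r_g=(5L\,2^{-gR})^{1/2}$. Its receivers lie at points $o_g+r_g\mathbf e$, and its sources have base points $o_g+\sqrt2\,r_g\mathbf e$. For a source $i$ in group $g$, put
$$H=2^ir_g^2\in[10L,\ 5\cdot2^RL],\qquad \eta=\sqrt M\,e^{\zeta^2-3H}.$$
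Choose the integer $k$ for which $\Lambda=\eta\Gamma q^k$ lies in $[1,q)$. Then $L\le k\le8H\le p-2$. We suppress the dependence of these quantities on $i$.

**Inside source $i$.** Choose orthonormal functions $u,w_1,\dots,w_{k+1}$ supported on its heavy locations, with $u=m^{-1/2}$ there. Define
$$a_0=\tfrac34(w_1-u),\qquad a_1=-\tfrac14(w_1-u),$$
$$a_j=qw_{j-1}-w_j\quad(2\le j\le k),\qquad a_{k+1}=qw_k-w_{k+1}/\Gamma,$$
and put $A_j=u+\beta a_j$.

The points of the source are displaced from its base point by $2^{-i/2}$ times the following vectors, taken in a new orthogonal copy of $\mathbb R^{p+1}$. For heavy location $l$, take $\zeta$ times the $l$-th coordinate vector. For light point $j$, where $0\le j\le k+1$, take the vector of squared length $\tau^{0.1}$ whose first $p$ coordinates are
$$(2\zeta)^{-1}\log\big(1+\beta\sqrt m\,a_j(l)\big),\qquad l=1,\dots,p,$$
and whose last coordinate is positive. This is possible because $\sum_lm\,a_j(l)^2\le4p$, so the squares of the first $p$ coordinates sum to $O(\beta^2p/\zeta^2)=o(\tau^{0.1})$.

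**The anchor.** All points defined so far satisfy $|x|^2\le31L$. Let $s_*=\lceil L\rceil$, and place the anchor along a new direction so that $\operatorname{diam}(X)^2=2^{s_*+1}$. Then $\kappa_{s_*+i}=2^{-i}$. The anchor is at distance $(1-o(1))\operatorname{diam}(X)$ from every other location. Hence $v_0=(1+o(1))e^{-4}$ and $\gamma=(1+o(1))e^{-2}\tau$.

**Observations.** Let $y=\sum_{i=1}^Jy^i$, where
$$y^i=\alpha_i\Big(w_{k+1}+\frac1\Gamma\sum_{j=1}^kw_j\Big),\qquad\alpha_i=2^{-i}\alpha_0,$$
and $\alpha_0>0$ is chosen so that $\|y\|=1$. Then $\|y^i\|=(1+o(1))\alpha_i$ and $\alpha_i\ge\tau^{0.01}$. We measure correlations, meaning inner products with the residual, in the unit
$$\delta_i=\sqrt m\,\beta\alpha_i/\Gamma=2e^{-2}\tau\alpha_i=(2+o(1))\gamma\alpha_i .$$
Direct computation gives
$$\sqrt m\,\beta\,\langle y^i,a_j\rangle=\tfrac34\delta_i,\ \ -\tfrac14\delta_i,\ \ \tfrac12\delta_i\qquad\text{for } j=0,\ \ j=1,\ \ j\ge2 .\tag{10}$$

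Let $V$ be the indicator of the receivers of group $g$, divided by $\sqrt{Mm}$ so that $\|V\|=1$. Put $\chi=\exp(-\tau^{0.1}-\zeta^2)$. The coordinates were chosen so that, at scale $s_*+i$, the column of light point $j$ equals
$$\chi\sqrt m\,(A_j+\eta V)\tag{11}$$
on the heavy locations of source $i$ and on these receivers. It is at most $e^{-4H}$ outside the source and these receivers.

### 4.2 Behavior of the algorithm

We first check that no source is detected before its own scale.

**Lemma 7.** *A column centered outside source $i$ is orthogonal to $y^i$. Every column $b$ of a scale $s<s_*+i$ satisfies $|\langle y^i,b\rangle|\le(\frac38+o(1))\delta_i$.*

*Proof.* A column centered outside the source is constant on its heavy locations, where $y^i$ has mean zero.

Now let $s<s_*+i$. A heavy column of the source is within $2\zeta^2$ of 1 on those locations. Its inner product with $y^i$ is $O(\zeta^2\sqrt m\,\alpha_i)=o(\delta_i)$. By (11), a light column there equals
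$$\chi^t(1+\beta\sqrt m\,a_j)^t=\chi^t\big(1+t\beta\sqrt m\,a_j+O(\beta^2p)\big),\qquad t=2^{s-s_*-i}\le\tfrac12 .$$
The claim follows from (10), since $\beta^2p\sqrt m=o(\tau)$. ∎

At scale $s_*+i$, call the light columns of source $i$ and the receiver columns of its group the *main columns*. Their *models* are, respectively, $A_j+\eta V$ and $m^{-1/2}$ times the indicator of the receiver. The basis is very ill-conditioned, so replacing columns by models needs justification.

**Lemma 8.** *For any set of main columns, the orthogonal projections onto their span and onto the span of their models differ by $O(\tau^8)$ in operator norm.*

*Proof.* Divide the light columns by $\chi\sqrt m$ and the receiver columns by $\sqrt m$. The light points have total mass at most $Jp/n\le Jp\,e^{-8H}$. By (11), a light column is now within $e^{-4H}/\tau$ of its model. A receiver column is within $e^{-2H}/\tau$ of its model.

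The identities
$$u=\tfrac14A_0+\tfrac34A_1,\qquad a_j=(A_j-u)/\beta,\qquad w_1=u+a_0-a_1,$$
$$w_j=qw_{j-1}-a_j,\qquad w_{k+1}=\Gamma(qw_k-a_{k+1})$$
express each of $u,w_1,\dots,w_{k+1}$ through the $A_j$, with coefficients of total absolute value $O(\Gamma q^k/\beta)=O(1/(\beta\eta))$.

Consider a combination of models that has norm one. Restricting it to the heavy locations shows that its light coefficients have total absolute value $O(\sqrt p/(\beta\eta))\le e^{3H}/\tau$. Next, the function
$$z=\eta\Big(u+\sum_{j=1}^kq^{j-1}w_j\Big)+\Lambda w_{k+1}\tag{12}$$
is orthogonal to every $a_j$, and its first term has norm $O(1/\Gamma)$. Thus $\langle A_j,z\rangle=\eta$, and every combination of light models has the form $A+\langle A,z\rangle V$. Since $\|z\|\le2$, the receiver coefficients have total absolute value $O(\sqrt M)$.

The linear map taking models to columns therefore moves every unit vector by $O(e^{-H}\tau^{-2})=O(\tau^8)$. This implies the claim. ∎

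**Theorem 2.** *Let $\tau$ be sufficiently small, let $R$ be an integer with $1\le R\le L/100$, and let $n\ge\exp(40\cdot2^RL)$. There is a dataset of $n$ distinct points, in a dimension depending on $\tau$ and $R$, on which Algorithm 1 with some $\omega\le2L$ returns*
$$|C^\omega|\ge\frac{\sqrt{RL}}{15\,\tau},$$
*however ties are broken.*

*Proof.* Take $\omega=s_*+J$. Acceptance always requires a correlation of at least $\gamma\rho_s$. We have $\gamma\|y\|\ge(\frac12-o(1))\delta_1$, and each column is orthogonal to all but at most one $y^i$. By Lemma 7, nothing is accepted at the scales $s\le s_*$.

We show by induction that scale $s=s_*+i$ starts with
$$t_s=\sum_{i'\ge i}y^{i'}+O(i\tau^8)\tag{13}$$
and retains exactly its main columns. Write $\alpha=\alpha_i$ and $\delta=\delta_i$.

*The threshold.* Every source has squared diameter $o(\kappa_s)$, so all columns have $\|b\|^2\ge(1-o(1))m$. The main columns have $\|b\|^2=(1+o(1))m$. By (13),
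$$1-o(1)\le\rho_s/\alpha\le\sqrt{4/3}+o(1).$$
Since $\rho_s/\sqrt m\to\infty$, the first term of (2) is the larger one. Hence
$$0.49\,\delta\le m\epsilon_s\le0.58\,\delta .\tag{14}$$

*The residual.* Suppose that only main columns have been accepted so far. Let $P$ be the projection onto the span of the accepted $A_j$, and let $V'$ be the restriction of $V$ to the receivers not yet accepted. The residual of $y^i$ on the accepted models is
$$\tilde r=(y^i-Py^i)+\xi\big(\|V'\|^2Pz-V'\big),\qquad \xi=\frac{\langle y^i,Pz\rangle}{1+\|V'\|^2\|Pz\|^2}.\tag{15}$$
Indeed, $\tilde r$ is orthogonal to these models. Moreover, $y^i-\tilde r=A+\langle A,z\rangle V'$ with $A=Py^i-\xi\|V'\|^2Pz$, and this lies in their span. By Lemmas 7 and 8, the actual residual is
$$\tilde r+\sum_{i'>i}y^{i'}+O(\tau^7).$$

A column centered outside source $i$ and the receivers of its group is at most $e^{-3H}$ on the support of $\tilde r$. By Lemma 7, its correlation is at most $(\frac3{16}+o(1))\delta$ in absolute value. A heavy column of source $i$ is within $O(\zeta^2\sqrt m)$ of $\sqrt m(u+\eta V)$. Up to $o(\delta)$, it can thus be treated as a light column with $a_j=0$.

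*Selection of the light columns.* Suppose that no receiver has been accepted, and that the accepted light columns are $0,\dots,j-1$, where $0\le j\le k+1$. Then $\|Pz\|\lesssim1/\Gamma$ and $\|Py^i\|\le\alpha\sqrt k/\Gamma$, so $\xi=o(\alpha/\Gamma)$. Each receiver has correlation $o(\delta)$, because $\sqrt{m/M}=(1+o(1))\tau$.

The second term of (15) vanishes if $j=0$, and otherwise it is orthogonal to $A_0+\eta V$. It therefore contributes $O(\sqrt m\,\beta|\xi|)=o(\delta)$ to the correlation of each column of the source. The first term gives the following correlations, in units of $\delta$ and up to $o(1)$.

| Step | Light column $j$ | Later light columns | Heavy columns |
|---|---|---|---|
| $j=0$ | $3/4$ | $-1/4$ or $1/2$ | $0$ |
| $j=1$ | $-1$ | $-1/4$ | $-3/4$ |
| $2\le j\le k+1$ | $-1$ | $1/2$ | $0$ |

The first row is (10). The second follows by subtracting $3/4$, since every $A_l$ equals $u+O(\beta)$. In the third, $P$ projects onto the span of $u,w_1,\dots,w_{j-1}$. In each row, column $j$ is the strict maximizer and passes the test, by (14). All light columns are thus accepted in order.

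*Selection of the receivers.* Now $Py^i=y^i$ and $Pz=z$. By (12) and (15),
$$\xi\ge(1-o(1))\frac{\alpha\Lambda}{1+\Lambda^2}\ge\big(\tfrac6{13}-o(1)\big)\alpha .$$
Every receiver not yet accepted has correlation of absolute value $\xi\sqrt{m/M}+o(\delta)$. This is at least $1.7\,\delta$, since $3e^2/13>1.7$. The heavy columns have correlation $o(\delta)$, because $u+\eta V$ lies in the span of the accepted models. Hence all $M$ receivers are accepted, in some order. After that $\tilde r=0$, and forward selection stops by (14).

*Backward deletion.* By (14), the error may increase by at most $(0.6\,\delta)^2/m$. By the previous paragraph, removing a receiver would increase it by at least $(1-o(1))(1.7\,\delta)^2/m$.

Suppose instead that light column $j$ is removed. The distance from $y^i$ to the span of the remaining models is $|\langle y^i,\phi\rangle|/\|\phi\|$, where $\phi\neq0$ lies in the span of the $A_l$ and is orthogonal to all of them except $A_j$. For $j\ge2$, we obtain $\phi$ from $z$ by deleting the components along $u,w_1,\dots,w_{j-1}$. For $j=0,1$, we take
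$$\phi=\beta u+\sum_{l=1}^k\phi_lw_l+\Gamma(q\phi_k+1)w_{k+1},\qquad \phi_l=q^{l-1}(\phi_1+2)-2,$$
with $\phi_1=\beta+4$ if $j=0$, and $\phi_1=\beta-\frac43$ if $j=1$. In every case $\phi/\|\phi\|=w_{k+1}+o(1)$. The error would increase by $(1+o(1))\alpha^2$, whereas $\delta^2/m=o(\alpha^2)$.

Nothing is deleted, so all main columns are retained. Since $\tilde r=0$ and projections do not enlarge the error in (13), Lemma 8 gives (13) for $i+1$. This completes the induction, and
$$|C^\omega|\ge JM\ge\frac{R\sqrt G}{\tau}\ge\frac{\sqrt{RL}}{15\,\tau}.$$

Finally, separate the coincident points by arbitrarily small displacements, keeping the vector $y$. There are finitely many scales, and the columns and the projections used above depend continuously on the points. Every comparison that determines the count has a strict margin. Once one point of a receiver is accepted, the other points of that receiver have arbitrarily small correlation. The same conclusion therefore holds for distinct points. ∎

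**Corollary 1.** *For all sufficiently small $\tau$ and all $n\ge e^{L^2}$,*
$$N(n,\tau)\asymp\frac1\tau\sqrt{L\,\min\{\log\log n,\,L\}} .$$
*In particular, $\sup_nN(n,\tau)\asymp\tau^{-1}\log(1/\tau)$. For $\tau^{-80}\le n<e^{L^2}$,*
$$\tau^{-1}\sqrt L\lesssim N(n,\tau)\lesssim\tau^{-1}\sqrt{L\log L}.$$

*Proof.* The upper bounds follow from Theorem 1. For $n\ge e^{L^2}$, apply Theorem 2 with
$$R=\Big\lfloor\min\Big\{\log_2\frac{\log n}{40L},\ \frac L{100}\Big\}\Big\rfloor .$$
Since $(\log n)/L\ge\sqrt{\log n}$, we have $R\gtrsim\min\{\log\log n,L\}$. For the last claim, take $R=1$. ∎

## 5 Conclusion and future work

We have shown that the size guarantee for the forward-backward multiscale algorithm improves from $\tau^{-2}$ to $\tau^{-1}\log(1/\tau)$, and that no better order holds for all datasets. The improvement comes from the conditioning term in the tolerance. That term still permits large coefficients, and the resulting interaction between distant points produces the factor $\sqrt{\log\log n}$ in our examples. Reaching the full order $\tau^{-1}\log(1/\tau)$ requires $n$ to be exponential in a power of $1/\tau$.

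Two questions remain open. For $\tau^{-80}\le n<e^{L^2}$, our bounds leave a gap of at most order $\sqrt{\log\log(1/\tau)}$, and we make no sharpness claim for smaller $n$. Also, the dimension of our examples grows as $\tau\to0$. Theorem 1 holds in every fixed dimension, but the exact order there may be smaller.
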